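# A Complete Criterion for Robust Approximate Pre-Opacity of Finite-Input Control Systems with a Chain Transitive Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate pre-opacity requires that an intruder with measurement precision $\delta$ can never be certain, $K$ or more steps in advance, that a system will be in a secret state. The existing verification method for continuous state sets is only sufficient, treats one precision at a time, and needs incremental stability. We give a necessary and sufficient condition that covers all precisions at once. It applies to $C^1$ systems with finitely many input values, invertible Jacobians and a chain transitive attractor, started in the interior of a trapping region. We call such a system robustly pre-opaque if every $\delta>0$ has a horizon $K$ that survives a small inflation of the secret and all small time-varying $C^1$ perturbations of the dynamics and the sensor. We prove that this holds if and only if, for some $t$, no local strong unstable manifold is forced into the secret in $t$ steps. It is also equivalent to the existence of a certificate on a single finite abstraction. As $\delta\to0$, the least robust horizon is bounded, of order exactly $\log(1/\delta)$, or infinite. For closed loops with state measurements and small secrets, we determine the constant in front of the logarithm in the limit of small perturbations.

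**Index Terms:** Opacity, Formal Abstractions, Nonlinear Systems, Dominated Splittings

## I. Introduction

Opacity asks whether an outside observer can infer a secret of a dynamical system from its outputs; see [4] for a recent overview. Most notions of opacity protect the present or the past. Pre-opacity, introduced by Yang and Yin [2], protects the future. Its verification and enforcement have been studied for finite automata [2], [5].

For physical outputs, the precision of the intruder matters. This led to approximate opacity [3], which can be certified by abstractions [3] or barrier certificates [6]. Hou, Liu, Yin and Zamani [1] defined $K$-step $\delta$-approximate pre-opacity and showed that it can be transferred from a finite abstraction to an incrementally input-to-state stable system, with some loss in $\delta$. Their method gives no conclusion when the abstraction fails the test, and a more precise intruder requires a finer abstraction. It also excludes instability, which is the natural way for a small measurement error to become a large prediction error. The basic question therefore remained open: *which secrets can a nonlinear system keep unpredictable, however precise the intruder is?*

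**Our contribution.** We answer the robust form of this question for $C^1$ systems with finitely many input values, invertible Jacobians and a chain transitive attractor. Robustness is defined in Section II-D. We attach to the system a family of discs of a common dimension $k\ge 0$, called *plaques*, and prove the following.

1. A closed secret is robustly protected if and only if, for some $t$, every plaque has a point that some input word of length $t$ sends outside the secret. The output map plays no role (Theorem 1).
2. This is equivalent to a certificate on one finite abstraction, valid for all $\delta>0$. For computable data, the property is therefore semi-decidable (Corollary 1).
3. The least robust horizon is bounded, $\Theta(\log(1/\delta))$, or infinite (Theorem 2).
4. For closed loops with $k\geq1$, state measurements and small secrets, the horizon is governed by a minimal rate of volume growth (Theorem 3).

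The main difficulty is necessity. We show that arbitrarily small perturbations remove all of the intruder's uncertainty except along a plaque. In particular, chaos does not suffice: the standard map protects no nonempty secret robustly, at any kick strength.

Two earlier results are close in spirit. Gurumoorthy et al. [7] prove that the covariance of a perfect-model linear Kalman filter collapses onto the unstable and neutral Lyapunov directions. Antunes and Carvalho [8] study a uniform form of sensitivity and its relation to partial hyperbolicity. Neither gives a criterion for a secret to be protected. Deriving domination from a robust property is a classical theme [10], as is the use of time-dependent perturbations [9]. Our tools are Selgrade's theorem [11], [12], the graph transform [13], finite graph models of derivatives [14], local linearization as in Franks' lemma [15], and random sensors as in [16]. The lower bound in Theorem 3 adapts an idea of Bochi and Morris [18].

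## II. Preliminaries

### A. Notation

The state space is $M=\mathbb R^{d_1}\times(\mathbb R/\mathbb Z)^{d-d_1}$, so some coordinates may be angles. We write $|\cdot|$ for the Euclidean norm and $|x-x'|$ for the induced distance. For nearby points, $x'-x\in\mathbb R^d$ is the shortest displacement. The closed ball of radius $s$ is $B(x,s)$, and $Y^s$ is the closed $s$-neighborhood of a set $Y$. The letters $c,C$ denote positive constants that may change from line to line. A map is *chain transitive* if any two points are joined by pseudo-orbits with arbitrarily small jumps.

### B. System Model

We consider
$$\Sigma:\qquad x_{j+1}=f(x_j,u_j),\qquad y_j=h(x_j),$$
where the input set $U$ is finite, and $f(\cdot,u):M\to M$ and $h:M\to\mathbb R^p$, $p\ge1$, are $C^1$. Inputs are hidden from the intruder. A *closed loop* is a system with $|U|=1$.

For an input word $w$, let $f^w$ be the corresponding composition. The *deviation map* $G_{x,w}:\mathbb R^d\to\mathbb R^d$ is the continuous map satisfying $G_{x,w}(0)=0$ and $f^w(x+z)=f^w(x)+G_{x,w}(z)$. An *$\eta$-pseudo-run* is a sequence with $|x_{j+1}-f(x_j,u_j)|\le\eta$.

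**Assumption 1.** There is a nonempty compact set $X\subseteq M$ such that $f(X\times U)\subseteq\operatorname{int}X$ and $D_xf$ is invertible on $X\times U$.

Let $\Omega\subseteq(X\times U)^{\mathbb Z}$ be the compact set of bi-infinite runs $\omega=(x_j(\omega),u_j(\omega))_j$, and let $\sigma$ be the shift. We use a product metric that is at least the distance between the states at time $0$. The *attractor* is $\Lambda=\{x_0(\omega):\omega\in\Omega\}$. Let $A^n(\omega)$ be the Jacobian of the first $n$ steps of $\omega$, and put $A=A^1$.

**Assumption 2.** For every $\eta>0$, any two points of $\Lambda$ are joined by an $\eta$-pseudo-run in $\Lambda$.

Thus the system has a single steady-state regime. Both assumptions are in force throughout.

**Lemma 1.**
1. For every $\gamma>0$ there are $\eta>0$ and $m$ such that each element of $(X\times U)^{\mathbb Z}$ that is an $\eta$-pseudo-run on $[-m,m]$ lies within $\gamma$ of $\Omega$.
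2. The shift is chain transitive on $\Omega$.

*Proof.* A limit of such sequences, as $\eta\to0$ and $m\to\infty$, is a run. Compactness gives 1).

Given $\omega,\omega'$, follow $\omega$ up to time $m$, then an $\eta$-pseudo-run to $x_{-m}(\omega')$, and then $\omega'$. By 1), all shifts of this sequence are close to $\Omega$. Nearest points in $\Omega$ yield a pseudo-orbit from $\omega$ to $\omega'$ whose jumps tend to zero as $\eta\to0$ and $m\to\infty$. ∎

### C. Approximate Pre-Opacity

Fix a closed secret set $S\subseteq M$ and a compact initial set $X_0$ with $\Lambda\subseteq X_0\subseteq\operatorname{int}X$. The intruder knows that the initial state is in $X$. Two runs *$\delta$-match up to time $n$* if their outputs differ by at most $\delta$ at times $0,\dots,n$.

**Definition 1.** The system is *$K$-step $\delta$-approximate pre-opaque* for $S$ if, for every run $x_0,\dots,x_n$ from $X_0$ and every $\tau\ge K$, some run $x'_0,\dots,x'_{n+\tau}$ from $X$ $\delta$-matches it up to time $n$ and has $x'_{n+\tau}\notin S$.

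This is the definition of [1], except for the margin between $X_0$ and the boundary of $X$. The margin keeps that boundary from acting as an infinitely precise measurement. On a torus one may take $X_0=X=M$, and the two definitions coincide.

As in [1], the *$t$-step indicator* of a set $Y$ is
$$\mathcal T_t(Y)=\{x\in M: f^w(x)\in Y\text{ for all }w\in U^t\}.$$
We write $\mathcal T_t=\mathcal T_t(S)$.

### D. Robust Pre-Opacity

An *$\varepsilon$-perturbation* of $\Sigma$ is a time-varying system $x_{j+1}=g_j(x_j,u_j)$, $y_j=h_j(x_j)$. Here $g_j(\cdot,u)$ and $h_j$ are obtained from $f(\cdot,u)$ and $h$ by adding $C^1$ maps whose values and derivatives have norm at most $\varepsilon$. Definition 1 applies to it unchanged, so the intruder knows the perturbation. It may represent, for instance, the weak influence of publicly known ambient signals.

By Assumption 1 and the inverse function theorem, we can fix $\varepsilon_0,\rho_0\in(0,1/8)$, $L\ge2$ and a compact set $X^+\supseteq X^{\rho_0}$ such that, for $\varepsilon\le\varepsilon_0$, every $g=g_j(\cdot,u)$ has the following properties:

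- $g(X^+)\subseteq X$ and $\|Dg\|\le L$ on $X^+$, and both $g$ and $h_j$ are $L$-Lipschitz on $X^+$;
- for $x\in X^+$, the map $g$ is injective on $B(x,\rho_0)$, and
$$g(B(x,s))\supseteq B(g(x),s/L)\quad\text{for } s\le\rho_0.\tag{1}$$

We always take $0<\varepsilon\le\varepsilon_0$.

**Definition 2.** Let $K_\varepsilon(\delta)\in\mathbb N\cup\{\infty\}$ be the least $K$ such that every $\varepsilon$-perturbation is $K$-step $\delta$-approximate pre-opaque for $S^\varepsilon$. The system is *robustly pre-opaque* if there is $\varepsilon>0$ with $K_\varepsilon(\delta)<\infty$ for all $\delta>0$.

The horizon $K_\varepsilon(\delta)$ is nondecreasing in $\varepsilon$ and nonincreasing in $\delta$.

## III. Unstable Plaques

This section constructs the objects that appear in our criterion. We use Selgrade's theorem in discrete time, which applies by Lemma 1.

**Proposition 1** ([11], [12, Ch. 9])**.** Let $\sigma$ be a chain transitive homeomorphism of a compact metric space $\Omega$, and let $A:\Omega\to GL_d(\mathbb R)$ be continuous. There is a continuous invariant splitting $\mathbb R^d=E_1(\omega)\oplus\dots\oplus E_l(\omega)$ such that:

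1. the projective bundles $\mathbb PE_i$ are the chain recurrent components of $(\omega,[v])\mapsto(\sigma\omega,[A(\omega)v])$; in particular, each is chain transitive, and every orbit accumulates only on their union;
2. $E_{i'}$ *dominates* $E_i$ for $i'>i$, that is, $|A^n(\omega)v|\le Ce^{-cn}|A^n(\omega)v'|$ for all unit vectors $v\in E_i(\omega)$, $v'\in E_{i'}(\omega)$ and all $n\geq0$.

Call a bundle *expanding* if $|A^n(\omega)v|\ge ce^{cn}|v|$ on it for all $n\ge0$. Let $E^u$ be the sum of the expanding $E_i$, let $E^{cs}$ be the sum of the others, and put $k=\dim E^u$. Either sum may be zero. A bundle that dominates an expanding one is expanding. Hence $E^u$ is expanding and dominates $E^{cs}$.

A *frame* $q$ is a splitting $\mathbb R^d=E_q\oplus F_q$. Writing $z=z^E+z^F$, we set
$$\|z\|_q=\max(|z^E|,|z^F|),\qquad B_q(r)=\{\|z\|_q\le r\},\qquad C_q=\{|z^F|\le|z^E|\}.$$
An *$s$-disc* is the graph of a $1$-Lipschitz map $\varphi:\{v\in E_q:|v|\le s\}\to F_q$ with $\varphi(0)=0$.

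**Definition 3.** A linear map $P$ is *separating* from $q$ to $q'$ if $PE_q=E_{q'}$, $PF_q\subseteq F_{q'}$ and, for some $a\ge3$,
$$|Pv|\ge a|v|\ \text{ on }E_q,\qquad |Pv|\le a|v|/3\ \text{ on }F_q.$$
A map $G:B_q(r)\to\mathbb R^d$ with $G(0)=0$ is *admissible* if, for some separating $P$, the map $G-P$ is $\frac13$-Lipschitz from $\|\cdot\|_q$ to $\|\cdot\|_{q'}$.

The next two lemmas are a form of the classical graph transform [13]. We prove them in the form needed later.

**Lemma 2.** Let $G$ be admissible, put $b=a-\frac13>2$, and let $z,z'\in B_q(r)$.

1. If $z-z'\in C_q$, then $G(z)-G(z')\in C_{q'}$ and $\|G(z)-G(z')\|_{q'}\ge b\|z-z'\|_q$.
2. If $G(z)-G(z')\notin C_{q'}$, then $\|G(z)-G(z')\|_{q'}\le\frac b2\|z-z'\|_q$.
3. For $s\le r$, the image of an $s$-disc contains a $2s$-disc.

*Proof.* The $F$-component of $G(z)-G(z')$ has length at most $\frac{a+1}3\|z-z'\|_q\le\frac b2\|z-z'\|_q$. If $z-z'\in C_q$, the $E$-component has length at least $b\|z-z'\|_q$. This proves 1) and 2).

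For $y\in E_{q'}$ with $|y|\le2s$, the map
$$v\mapsto (P|_{E_q})^{-1}\big(y-[(G-P)(v+\varphi(v))]^E\big)$$
is a contraction of $\{|v|\le s\}$ into itself. So the image of the disc has a point above $y$. By 1), these points form a $2s$-disc. ∎

Regard each $\omega\in\Omega$ as the frame $E^u(\omega)\oplus E^{cs}(\omega)$. Fix $N$ so large that every $\omega$ has a number $a\ge4$ with
$$|A^N(\omega)v|\ge a|v|\ \text{ on }E^u(\omega),\qquad |A^N(\omega)v|\le a|v|/4\ \text{ on }E^{cs}(\omega).\tag{2}$$
Let $G_\omega$ be the deviation map of the first $N$ steps of $\omega$. Fix a rational $r\in(0,1/8)$ such that, in the norms of the frames $\omega$ and $\sigma^N\omega$,
$$\|DG_\omega(z)-A^N(\omega)\|\le1/4\quad\text{for all }\omega\text{ and }z\in B_\omega(2r).\tag{3}$$

**Definition 4.** A *history* at $\omega$ is a sequence $(z_i)_{i\le0}$ with
$$z_i\in C_{\sigma^{iN}\omega}\cap B_{\sigma^{iN}\omega}(r),\qquad z_{i+1}=G_{\sigma^{iN}\omega}(z_i)\quad (i<0).$$
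The *plaque* $W(\omega)$ is the set of points $x_0(\omega)+z_0$ over all histories at $\omega$ with $z_0\in B_\omega(r)$. From now on we include this last requirement in the term history.

**Lemma 3.** The endpoints $z_0$ of the histories at $\omega$ form an $r$-disc.

*Proof.* Push an $r$-disc forward from index $-n$ using Lemma 2.3, trimming it to radius $r$ at each step. Letting $n\to\infty$, a diagonal limit gives a history above each $y\in E^u(\omega)$ with $|y|\le r$.

Suppose two histories have $z_0-z_0'\notin C_\omega$. By Lemma 2.1, all their earlier differences lie outside the cones. Let $\beta_n$ be the product of the constants $b$ over the last $n$ steps. Then $\|z_{-n}\|,\|z'_{-n}\|\le r/\beta_n$ by Lemma 2.1. Lemma 2.2 gives $\|z_0-z_0'\|\le2^{-n}\beta_n\cdot2r/\beta_n$ for all $n$. Hence $z_0=z_0'$, a contradiction. ∎

Thus $W(\omega)$ is a local strong unstable manifold of dimension $k$ through $x_0(\omega)$. When $k=0$, it is a single point. Our criterion is the *plaque condition*:
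$$\exists t\ge0\ \ \forall\omega\in\Omega:\quad W(\omega)\not\subseteq\mathcal T_t.\tag{P}$$
It has the form of the finite-state test in [1], with plaques in place of the states of the estimator.

## IV. Verification by a Single Finite Abstraction

We now define a finite certificate. We show that it implies robust pre-opacity and that it exists whenever (P) holds.

For an integer $m$, let $\hat X\subseteq X$ be a finite $1/m$-dense set, and let $\hat f$ approximate $f$ on $\hat X\times U$ within $1/m$. The abstraction has a transition $\hat x\xrightarrow{u}\hat x'$ when $|\hat x'-\hat f(\hat x,u)|\le(L+3)/m$. For $\varepsilon\le1/m$, rounding any run in $X$ of an $\varepsilon$-perturbation to $\hat X$ gives a path of the abstraction.

A *window* $q$ is a path $(\hat x_j,u_j)_{|j|\le m}$. Given $1\le N\le m$, put $X_q=X\cap B(\hat x_0,1/m)$ and $w_q=u_0\cdots u_{N-1}$. We write $q\to q'$ if $q'$ agrees with the $N$-step shift of $q$ on their overlap.

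**Definition 5.** A *cone certificate* consists of integers $m\ge N\ge1$ and $t\ge0$, a radius $r>0$, and a frame for each window, such that:

**(V1)** For each $q\to q'$ there is a separating $P$ with $\|Df^{w_q}(x+z)-P\|<1/3$, in the frame norms, for all $x\in X_q$ and $z\in B_q(r)$.

**(V2)** For each $q_0\to\dots\to q_m$ there are $y\in E_{q_m}$ with $|y|\le r$ and $w\in U^t$ with the following property. If $x_i\in X_{q_i}$ and $z_i\in C_{q_i}\cap B_{q_i}(r)$ satisfy
$$x_{i+1}=f^{w_{q_i}}(x_i),\qquad z_{i+1}=G_{x_i,w_{q_i}}(z_i),\qquad z_m^E=y,$$
then $f^w(x_m+z_m)\notin S$.

Here $N$ and $r$ are free parameters. The certificate involves neither $\delta$ nor $h$.

**Proposition 2.** If a cone certificate exists, then for all small $\varepsilon$,
$$K_\varepsilon(\delta)\le N\log_2(1/\delta)+C\qquad(0<\delta\le1).$$

*Proof.* For small $\varepsilon\le1/m$, both conditions persist when $f$ is replaced by any $\varepsilon$-perturbation, started at any time, and $S$ is replaced by $S^\varepsilon$. For (V1), this follows from the strict inequality on compact sets. For (V2), counterexamples with $\varepsilon\to0$ would accumulate on a counterexample for $f$ and $S$.

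Take a perturbed run $x_0,\dots,x_n$ from $X_0$, and extend it arbitrarily to an infinite run. Let $\tau\ge N\log_2(1/\delta)+C$ with $C$ large, and put $J=n+\tau-t\geq n$. Choose $j_0\in[m,m+N)$ congruent to $J$ modulo $N$. Write $j_i=j_0+iN$ and $J=j_I$. The windows $q_i$ of the rounded run, centered at the times $j_i$, satisfy $q_i\to q_{i+1}$. By (V1), the perturbed deviation maps between these times are admissible.

Since $X_0\subseteq\operatorname{int}X$ and $j_0<m+N$, (1) gives a number $s=c\delta\le r$ with the following property. Every point of $B(x_{j_0},s)$ is reached at time $j_0$ by a run from $X$ that uses the same inputs and stays within $\delta/L$ of the given run.

Start from the flat $s$-disc in $E_{q_0}$. For $C$ large, $I\ge\max(m,\log_2(r/s))$. By Lemma 2.3, there is an $r$-disc at $q_I$ each of whose points ends a sequence of deviations $z_i\in C_{q_i}\cap B_{q_i}(r)$ starting in the flat disc.

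Take $y$ and $w$ from (V2) for $q_{I-m}\to\dots\to q_I$, and choose the sequence with $z_I^E=y$. It defines a run $x'$ from $X$ up to time $J$. Continuing this run with $w$ gives $x'_{n+\tau}\notin S^\varepsilon$.

Finally, Lemma 2.1 gives $\|z_i\|_{q_i}\le r2^{i-I}$. Hence, for $j_0\le j\le n$ and $C$ large,
$$|x_j'-x_j|\le2rL^N2^{-(\tau-t)/N}\le\delta/L.$$
So the two runs $\delta$-match up to time $n$. ∎

This proof does not use Assumption 2.

**Proposition 3.** If (P) holds, then a cone certificate exists for every sufficiently large $m$. Its frames, radius, maps $P$ and vectors $y$ can be chosen rational.

*Proof.* Take $N,r$ from Section III and $t$ from (P). Extend each window $q$ arbitrarily to a bi-infinite sequence, and let $\omega_q$ be a nearest point of $\Omega$. Windows are $(L+4)/m$-pseudo-runs. By Lemma 1, their distance to $\Omega$ tends to zero uniformly as $m\to\infty$. So does $\operatorname{dist}(\sigma^N\omega_q,\omega_{q'})$ for $q\to q'$. For large $m$, the first $N$ inputs of $\omega_q$ form the word $w_q$.

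Give $q$ a rational frame within $1/m$ of the frame $\omega_q$. For $q\to q'$, let $P$ be a rational block-diagonal map within $1/m$ of the block-diagonal part of $A^N(\omega_q)$ in these frames. Uniform continuity and the slack in (2) and (3) give (V1) for large $m$.

Suppose that for infinitely many $m$ some sequence $q_0\to\dots\to q_m$ admits no pair $(y,w)$ in (V2) with $y$ rational. Along a subsequence, $\omega_{q_m}\to\omega$. Then $\omega_{q_{m-i}}\to\sigma^{-iN}\omega$ for each fixed $i$.

By (P), there are a history endpoint $z$ at $\omega$ and a word $w\in U^t$ with $f^w(x_0(\omega)+z)\notin S$. Choose rational $y_m\in E_{q_m}$ with $|y_m|\le r$ and $y_m\to z^E$. Along a diagonal subsequence, the counterexamples to (V2) for $(y_m,w)$ converge to a history at $\omega$ whose endpoint lies above $z^E$. By Lemma 3, this endpoint is $z$. Since $S$ is closed, $f^w(x_0(\omega)+z)\in S$, a contradiction. ∎

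## V. Robust Pre-Opacity of Control Systems

We turn to the necessity of (P). The first step removes the uncertainty transverse to $E^u$ in the linearized system. The second makes an arbitrary sensor informative.

### A. Collapse of the Linearized Estimate

An *$\eta$-chain* consists of points $\omega_0,\dots,\omega_n\in\Omega$, $n\ge1$, and invertible matrices $B_0,\dots,B_{n-1}$ with
$$\operatorname{dist}(\sigma\omega_j,\omega_{j+1})<\eta,\qquad\|B_j-A(\omega_j)\|<\eta.$$
Its *product* is $B_{n-1}\cdots B_0$, and its *residual set* is
$$Z=\{v_n:\ v_{j+1}=B_jv_j\text{ for }j<n,\ \ |v_j|\le1\text{ for }j\le n\}.$$
Appending a chain with product $\Phi$ gives a residual set contained in $\Phi Z$.

**Lemma 4.** For all $\omega\in\Omega$ and $\eta,\gamma>0$, some $\eta$-chain ending at $\omega$ has its residual set within $\gamma$ of $E^u(\omega)$.

*Proof.* For a subspace $V$, call $(\omega,V)$ *attainable* if the statement holds for all $\eta,\gamma$ with $V$ in place of $E^u(\omega)$. Nearby subspaces of equal dimension differ by an orthogonal map close to the identity. This has two consequences.

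(a) Consider a pseudo-orbit of $(\omega,V)\mapsto(\sigma\omega,A(\omega)V)$ with sufficiently small jumps. Composing each $A(\omega_j)$ with such an orthogonal map gives an $\eta$-chain whose product carries the first subspace to the last.

(b) Suppose that $\eta_n\to0$, that $(\omega^n,V_n)\to(\omega,V)$, and that some $\eta_n$-chain ending at $\omega^n$ has its residual set within $\eta_n$ of $V_n$. Correcting the last step in the same way shows that $(\omega,V)$ is attainable.

Every pair $(\omega,\mathbb R^d)$ is attainable. Take an attainable pair $(\omega,V)$ with $\dim V$ minimal, and suppose that $\dim V>k$. Then there is a unit vector $v\in V\cap E^{cs}(\omega)$. Its projective orbit stays in $\mathbb PE^{cs}$, so it accumulates on some $\mathbb PE_i$ with $E_i$ not expanding.

The bundle $E_i$ contains a unit vector $v^*$, at some $\omega^*$, whose forward orbit is bounded. Otherwise, by compactness, every vector of $E_i$ would double in length within a uniformly bounded time, and $E_i$ would be expanding.

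Fix $\eta$. By (a) and the chain transitivity of $\mathbb PE_i$, some $\eta$-chain from $\omega$ to $\omega^*$ carries $v$ to a multiple of $v^*$. Continue it for $n$ steps along the orbit of $\omega^*$, using the matrices $(1-\eta')A(\sigma^j\omega^*)$ with $\eta'>0$ small. The total product $\Phi$ satisfies $|\Phi v|<\eta/2$ for large $n$. Put $V_\eta=\Phi(V\cap v^\perp)$.

Now prepend an $\eta$-chain ending at $\omega$ whose residual set is within $\gamma=\eta/(2\|\Phi\|)$ of $V$. Each point of that set has the form $\alpha v+v'+v''$, with $|\alpha|\le1$, $v'\in V\cap v^\perp$ and $|v''|\le\gamma$. So the combined chain has its residual set within $\eta$ of $V_\eta$.

Let $\eta\to0$ along a subsequence on which the endpoints and the subspaces $V_\eta$ converge. By (b), the limit is an attainable pair of dimension $\dim V-1$. This contradicts minimality.

Hence $\dim V\le k$, and by enlarging $V$ we may assume $\dim V=k$. An arbitrarily small jump makes the image of $V$ transverse to $E^{cs}$. By domination its iterates then approach $E^u$, and a second small jump lands on $E^u$. By Lemma 1 and the continuity of $E^u$, further small jumps lead to $(\omega',E^u(\omega'))$ for any prescribed $\omega'$. Realize this pseudo-orbit by (a), and prepend a chain whose residual set is close enough to $V$. This shows that $(\omega',E^u(\omega'))$ is attainable. ∎

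### B. Perturbation of the Sensor

The important feature of the next lemma is that its constant does not depend on the length of the run.

**Lemma 5.** For each $\varepsilon$ there is $c_\varepsilon>0$ with the following property. Let $(g_j)$ be the dynamics of an $\varepsilon$-perturbation, let $x_0,\dots,x_{n+d}$ be a run of it in $X$, and let $0<\rho\le\rho_0$. Put $\delta=c_\varepsilon\rho^{d+1}$. Then the sensors $h_j$ of the $\varepsilon$-perturbation can be chosen so that every run $x'$ from $X$ that $\delta$-matches $x$ up to time $n+d$ satisfies $|x_j'-x_j|\le\rho$ for $0\le j\le n$.

*Proof.* Constants may depend on $\Sigma$ and $\varepsilon$. Fix a smooth $\psi:M\to\mathbb R^{2d}$ with $|\psi|,\|D\psi\|\le1$ and $|\psi(x)-\psi(x')|\ge c|x-x'|$ on $X^+$. Obtain $h_j$ by adding $\varepsilon\langle\theta_j,\psi(\cdot)\rangle$ to the first coordinate of $h$, where the $\theta_j$ are independent and uniform in the unit ball. For distinct $x,x'\in X^+$,
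$$\Pr\big(|h_j(x)-h_j(x')|\le s\big)\le Cs/|x-x'|.\tag{4}$$

For $j\le n$, let $\mathcal B_j$ be the event that some run $x_j',\dots,x_{j+d}'$ in $X$ with $|x_j'-x_j|\ge\rho$ has all of its $d+1$ outputs within $\delta$ of those of $x$.

Fix one of the finitely many input words for such a run. Let $\phi_0=\mathrm{id},\phi_1,\dots,\phi_d$ be the corresponding transition maps from time $j$. Define
$$Y=\{y\in X^+:\ |y-x_j|\ge\rho/2,\ \ \phi_i(y)=x_{j+i}\text{ for some }i\le d\}.$$
Uniform local injectivity gives $|Y|\le C$. Let $c_\varepsilon\le\gamma<1/2$, so that $\delta\le\gamma\rho$. There are two cases.

If $x_j'$ is within $\gamma\rho$ of some $y\in Y$, then $|h_j(y)-h_j(x_j)|\le(L+1)\gamma\rho$. By (4), the probability that this holds for some $y\in Y$ is at most $C\gamma$.

Otherwise, $x_j'$ belongs to the nonrandom set
$$Q=\{x\in X:\ |x-x_j|\ge\rho,\ \operatorname{dist}(x,Y)>\gamma\rho\}.$$
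Every $x\in Q$ satisfies $|\phi_i(x)-x_{j+i}|\ge\gamma\rho L^{-d}$ for $0\le i\le d$. Indeed, (1) would otherwise produce a point of $Y$ within $\gamma\rho$ of $x$. Choose a $\delta$-net in $Q$ with at most $C\delta^{-d}$ points. At the net point nearest to $x_j'$, all $d+1$ output differences are at most $C\delta$. By (4) and independence, the probability that such a net point exists is at most
$$C\delta^{-d}\big(\delta/(\gamma\rho)\big)^{d+1}=Cc_\varepsilon\gamma^{-d-1}.$$

Summing over input words gives $\Pr(\mathcal B_j)\le C(\gamma+c_\varepsilon\gamma^{-d-1})$. Choose $\gamma$, and then $c_\varepsilon$, so that this is at most $1/(e(2d+1))$.

The event $\mathcal B_j$ depends only on $\theta_j,\dots,\theta_{j+d}$, so it is mutually independent of all but at most $2d$ of the others. The Lovász local lemma [17] states that finitely many events, each of probability at most $1/(e(D+1))$ and each mutually independent of all but $D$ others, are simultaneously avoided with positive probability. Hence some choice of sensors avoids every $\mathcal B_j$. ∎

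### C. The Characterization

We can now prove the main result.

**Theorem 1.** Let $\Sigma$ be a $C^1$ system with finite input set that satisfies Assumptions 1 and 2. Let $S$ be closed, and let $X_0$ be compact with $\Lambda\subseteq X_0\subseteq\operatorname{int}X$. The following are equivalent:

1. $\Sigma$ is robustly pre-opaque;
2. the plaque condition (P) holds;
3. a cone certificate exists;
4. $K_\varepsilon(\delta)=O(\log(1/\delta))$ as $\delta\to0$, for some $\varepsilon>0$.

*Proof.* Propositions 3 and 2 give 2) ⇒ 3) ⇒ 4), and 4) ⇒ 1) follows from monotonicity in $\delta$. Suppose that (P) fails, and fix $\varepsilon$. We find $\delta>0$ with $K_\varepsilon(\delta)=\infty$.

*Step 1: realizing a chain.* Given an $\eta$-chain, put $x_j=x_0(\omega_j)$ and $u_j=u_0(\omega_j)$. Fix a smooth cutoff $\chi$ equal to $1$ on the unit ball and supported in the ball of radius $2$. Define
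$$g_j(x_j+z,u_j)=f(x_j+z,u_j)+\big(x_{j+1}-f(x_j,u_j)\big)+\chi(z/\rho)\big(B_jz-G_{x_j,u_j}(z)\big),$$
where the last term is zero outside $B(x_j,2\rho)$.

Let $\nu(\rho)$ bound the oscillation of $D_xf$ on balls of radius $2\rho$ centered in $X$. On $|z|\le2\rho$, the map $B_j-G_{x_j,u_j}$ vanishes at $0$ and has derivative of norm at most $\eta+\nu(\rho)$. So the perturbation has $C^1$ size at most $C(\eta+\nu(\rho))$.

Fix $\eta$ and $\rho\le\rho_0$ so small that this size is at most $\varepsilon$, that $(L+1)\rho<\varepsilon/2$, and that $|z|\le\rho$ implies $\|z\|_\omega\le r$ for all $\omega$. Then
$$g_j(x_j+z,u_j)=x_{j+1}+B_jz\qquad(|z|\le\rho).\tag{5}$$
Put $\delta=c_\varepsilon\rho^{d+1}$. The numbers $\eta,\rho,\delta$ do not depend on the chain.

*Step 2: approaching a plaque.* Let $t\ge d$ be arbitrary. Since (P) fails, some $W(\omega)$ lies in $\mathcal T_t$, and hence in the open set $O=\mathcal T_t(\operatorname{int}S^\varepsilon)$.

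We claim that there are $m$ and $\gamma>0$ with the following property. If $z_{-m},\dots,z_0$ satisfy $z_i\in B_{\sigma^{iN}\omega}(r)$ and $z_{i+1}=G_{\sigma^{iN}\omega}(z_i)$, and $z_{-m}$ is within $\gamma$ of $E^u(\sigma^{-mN}\omega)$, then $x_0(\omega)+z_0\in O$.

First take $\gamma=0$. By Lemma 2.1, such sequences lie in the cones. Counterexamples for all $m$ would therefore accumulate on a history ending outside $O$, which is impossible. Once $m$ is fixed, compactness extends the property to some $\gamma>0$.

*Step 3: the prediction.* By Lemma 4, take an $\eta$-chain ending at $\sigma^{-mN}\omega$ whose residual set is within $\gamma$ of $E^u(\sigma^{-mN}\omega)$. Realize it as in Step 1. Then follow $\omega$ for $mN$ steps, leaving $f(\cdot,u_j)$ unchanged. This gives a run $x_0,\dots,x_n$ from $\Lambda\subseteq X_0$ with $x_n=x_0(\omega)$.

For $j<n$ and $u\ne u_j$, add to $f(\cdot,u)$ a constant of length at most $\varepsilon$ so that $|g_j(x_j,u)-x_{j+1}|\ge\varepsilon/2$. For $j\ge n$, put $g_j=f$. Extend the run by $d$ steps, and choose the sensors by Lemma 5.

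Let $x'$ be any run from $X$ that $\delta$-matches $x$ up to time $n+d$. It stays within $\rho$ of $x$ up to time $n$. Before time $n$ it must use the inputs $u_j$, since any other input would give $|x'_{j+1}-x_{j+1}|\ge\varepsilon/2-L\rho>\rho$.

By (5), its deviation at the end of the chain lies in $\rho$ times the residual set. Step 2 then gives $x_n'\in O$. Hence $x'_{n+t}\in S^\varepsilon$, whatever the later inputs are.

Thus the intruder is certain of the secret at time $n+d$, which is $t-d$ steps in advance. So $K_\varepsilon(\delta)>t-d$ for every $t\geq d$. ∎

The criterion does not depend on $h$ or $X_0$, and the theorem shows that it does not depend on the choice of $N$ and $r$. If $h$ is injective on $X$, compactness replaces Lemma 5, and the theorem also holds when only the dynamics are perturbed.

**Corollary 1.** In the setting of Theorem 1, let $X$ and $S$ be finite unions of closed rational boxes, and let $f$ and $D_xf$ be computable. There is an algorithm that halts if and only if $\Sigma$ is robustly pre-opaque.

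*Proof.* The abstractions can be built with rational $\hat X$ and $\hat f$, and with any computed Lipschitz bound for $f$ on $X$ in place of $L$. Enumerate all rational candidates for a certificate.

Whether a rational map is separating is decidable. The rest of (V1) is a strict inequality for a computable function on a computable compact set. Condition (V2) says that the constraint violations and the distance to $S$ have a positive sum throughout a bounding box. Both are confirmed by finite subdivision whenever they are true. Run all these checks in parallel, and apply Theorem 1 and Proposition 3. ∎

## VI. The Prediction Horizon

Theorem 1 tells us when the horizon is finite. We now determine how it grows.

**Theorem 2.** In the setting of Theorem 1, exactly one of the following holds, for all sufficiently small $\varepsilon$.

1. $\Lambda\cap\mathcal T_t=\emptyset$ for some $t$. Then $K_\varepsilon(\delta)\le K_\varepsilon(0)<\infty$.
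2. $\Lambda$ meets every $\mathcal T_t$, and (P) holds. Then $K_\varepsilon(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$.
3. (P) fails. Then $K_\varepsilon(\delta)=\infty$ for all small $\delta$.

*Proof.* The condition in 1) implies (P), because every plaque meets $\Lambda$. So the cases are exclusive. Case 3) and the upper bound in case 2) follow from Theorem 1.

In case 1), compactness gives a neighborhood of $\Lambda$ in which, for small $\varepsilon$, each point has a word in $U^t$ that sends it outside $S^\varepsilon$ under every $\varepsilon$-perturbation. By Lemma 1, for small $\varepsilon$ all perturbed runs lie in this neighborhood from some time $m$ on. For $\tau\ge m+t$, continue the true run up to time $n+\tau-t$ and apply such a word. Hence $K_\varepsilon(0)\le m+t$.

For the lower bound in case 2), take $t$ large and $x_0\in\Lambda\cap\mathcal T_t$. Apply Lemma 5 with $g_j=f$, $n=0$ and $\rho=\varepsilon L^{-t}$. Every matching run starts within $\rho$ of $x_0$, so it is in $S^\varepsilon$ at time $t$. Thus
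$$K_\varepsilon\big(c_\varepsilon\varepsilon^{d+1}L^{-(d+1)t}\big)>t-d,$$
and monotonicity in $\delta$ completes the proof. ∎

For closed loops, this gives a dichotomy. If $k=0$, no secret that meets $\Lambda$ is robustly protected, because every point of $\Lambda$ has an infinite past in $\Lambda$. If $k\ge1$, the plaques have diameters bounded below, so every sufficiently small secret is robustly protected.

In the second case, we can find the constant in front of the logarithm. Let $E=E_l$ be the top bundle of Proposition 1, let $\kappa=\dim E$, and put
$$\lambda=\lim_{n\to\infty}\frac1{\kappa n}\min_{\omega\in\Omega}\log\big|\det\big(A^n(\omega)|_{E(\omega)}\big)\big|.$$
The limit exists by superadditivity. It is positive when $k\geq1$.

**Theorem 3.** In the setting of Theorem 1, let $|U|=1$ and $k\ge1$, and let $h$ be bi-Lipschitz on $X$. There is $r_1>0$ such that, for every closed $S$ that meets $\Lambda$ and has diameter less than $r_1$,
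$$\lim_{\varepsilon\to0}\ \limsup_{\delta\to0}\ \left|\frac{K_\varepsilon(\delta)}{\log(1/\delta)}-\frac1\lambda\right|=0.$$

*Proof.* Let $F=E_1\oplus\dots\oplus E_{l-1}$, and fix $0<\gamma<\lambda$.

*Upper bound.* Choose $N_0$ and $r_0<1/8$ satisfying (2) and (3) for the splitting $E\oplus F$. Choose $r_1$ so that $\|z\|_q=r_0$ implies $|z|\ge2r_1$ for all frames $q$ close to these splittings. These choices do not depend on $\gamma$.

Take a multiple $N$ of $N_0$, and a radius $r\le r_0$, that satisfy (2) and (3) for $E\oplus F$ and also
$$(8/9)^\kappa\min_\omega\big|\det(A^N(\omega)|_E)\big|>e^{\kappa N(\lambda-\gamma)}.$$
Assign frames to windows as in Proposition 3, using $E\oplus F$. For large $m$ and small $\varepsilon<r_1/2$, the perturbed $N$-step and $N_0$-step deviation maps are admissible, with radii $r$ and $r_0$ respectively. The displayed inequality remains true for the separating maps $P$ of the $N$-step maps.

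Given a perturbed run up to time $n$ and a lead $\tau$, use the times congruent to $n+\tau$ modulo $N$. Start with a flat $c\delta$-disc as in Proposition 2. Push it forward, trimming it to radius $c\delta$ at each step, until the first such time that is at least $\max(n,m)$. For small $c$, all points of the resulting disc belong to runs that $\delta$-match the given run up to time $n$.

Now push the disc forward without trimming. While it stays in the ball of radius $r$, its projection to the $E$-component evolves by maps $v\mapsto P(v+\zeta(v))$, where $\zeta$ is $\frac19$-Lipschitz. The volume of the projection therefore grows by a factor of at least $e^{\kappa N(\lambda-\gamma)}$ per step. It starts at order $\delta^\kappa$. So the image leaves the ball within $\log(1/\delta)/(\lambda-\gamma)+C$ time units.

The image then contains an arc in the cone from $0$ to a first point of norm $r$. Apply the $N_0$-step maps to this arc, cutting it at its first point of norm $r_0$ whenever there is one. By Lemma 2.1, its endpoint has norm $r_0$ after a bounded number of steps, and at every later step.

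Hence, for $\tau\ge\log(1/\delta)/(\lambda-\gamma)+C$, two matching runs are at distance at least $2r_1>\operatorname{diam}S^\varepsilon$ at time $n+\tau$. One of them is outside $S^\varepsilon$.

*Lower bound.* Fix $\varepsilon$, take $\eta$ and $\rho<\varepsilon$ from Step 1 of Theorem 1, and choose $\omega$ with $x_0(\omega)\in S$. A *loop* is an $\eta$-chain from $\omega$ to $\omega$ whose matrices map $E(\omega_j)$ and $F(\omega_j)$ onto $E(\omega_{j+1})$ and $F(\omega_{j+1})$.

Shrink $\eta$ so that the matrices have uniformly bounded inverses and the $N_0$-step domination persists. Then the spectral radius of a loop product is attained on $E(\omega)$. Since $\mathbb PE$ is chain transitive, any line of $E(\omega)$ is carried to any other by some loop product. This follows as in Lemma 4(a), with near-identity corrections that also match the splittings.

For a loop of length $n_0$ whose product on $E(\omega)$ is $\Phi$, let $\mu_1\ge\dots\ge\mu_\kappa$ be the logarithms of the moduli of the eigenvalues of $\Phi$, divided by $n_0$. Put $\Gamma_i=\mu_1+\dots+\mu_i$.

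There are loops with $\Gamma_\kappa<\kappa(\lambda+\gamma)$: take a long orbit segment that minimizes the determinant on $E$, and connect it to $\omega$ at both ends by chains of bounded length. Among these loops, choose one for which $\sum_i\Gamma_i$ is within $\gamma/(2\kappa)$ of its infimum.

Suppose that $\Delta=\mu_i-\mu_{i+1}>\gamma/\kappa$ for some $i$. Let $E(\omega)=E^+\oplus E^-$ be the $\Phi$-invariant splitting at this gap, with $\dim E^+=i$. Take a loop whose product $\Psi$ carries a line of $E^+$ into $E^-$. Then $\wedge^i\Psi$ maps the leading eigenline $\wedge^iE^+$ of $\wedge^i\Phi$ into the complementary invariant hyperplane. Hence
$$\|\wedge^i(\Phi^n\Psi\Phi^n)\|\le\exp\big(nn_0(2\Gamma_i-\Delta)+o(n)\big).$$
Passing to the loop with product $\Phi^n\Psi\Phi^n$ thus lowers $\Gamma_i$ by at least $\Delta/2-o(1)$. It raises no other $\Gamma_j$ by more than $o(1)$, and it changes $\Gamma_\kappa$ by $o(1)$. This contradicts the choice of the loop.

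All gaps are therefore at most $\gamma/\kappa$, and $\mu_1<\lambda+2\gamma$. When the loop is repeated, the product of its first $j$ matrices has norm at most $Ce^{(\lambda+3\gamma)j}$. Realize the repeated loop by (5), leaving $h$ unchanged.

A run that $\delta$-matches at time $0$ starts within $C\delta$ of $x_0(\omega)$. It stays within $\rho$ of the reference run up to time $\tau$, provided $C\delta e^{(\lambda+3\gamma)\tau}\le\rho$. If $\tau$ is a multiple of $n_0$, the run is then in $S^\varepsilon$. Thus
$$K_\varepsilon(\delta)\ge\log(1/\delta)/(\lambda+3\gamma)-C.$$
Letting $\gamma\to0$ in the two bounds completes the proof. ∎

## VII. Examples

The following examples hold for every $C^1$ output map.

**Example 1 (incrementally stable systems).** Let $\Sigma$ satisfy Assumption 1 and be incrementally input-to-state stable on $X$, as in [1]. Every $x'\in\Lambda$ is the endpoint of arbitrarily long runs. The input word of a sufficiently long one sends all of $X$ close to $x'$.

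This proves Assumption 2. It also shows that $\Lambda\cap\mathcal T_t=\emptyset$ for large $t$ whenever $\Lambda\not\subseteq S$. If instead $\Lambda\subseteq S$, then by Lemma 1 all runs of $\Sigma$ are in $S^\varepsilon$ after a bounded time.

So $\Sigma$ is robustly pre-opaque exactly when $\Lambda\not\subseteq S$, and its horizon is then bounded. In this class, long-term protection comes entirely from the freedom of future inputs.

**Example 2 (linear maps of a torus).** Let $X_0=X=(\mathbb R/\mathbb Z)^d$ and $f(x)=Ax$, where $A$ is a nonsingular integer matrix. A volume-preserving map of a torus has dense recurrent points, so it is chain transitive by connectedness.

The bundle $E^u$ is the sum of the generalized eigenspaces of modulus greater than one. The plaques are translates of a ball in $E^u$, and the images of this ball under $A^t$ exhaust $E^u$. Let $H$ be the closure of $E^u$ in the torus. By compactness, (P) fails exactly when $S$ contains a coset of $H$.

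For $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, the subtorus $H$ is the whole torus. Every nonempty closed proper subset is therefore robustly protected, with horizon $\Theta(\log(1/\delta))$. The rate in Theorem 3 is $\lambda=\log\frac{3+\sqrt5}2$.

**Example 3 (the standard map).** On the two-torus, let
$$f(x_1,x_2)=(x_1+x_2+\alpha\sin2\pi x_1,\ x_2+\alpha\sin2\pi x_1).$$
This diffeomorphism preserves area, so both assumptions hold and $k\ne2$. If $k=1$, area preservation makes $E^{cs}$ uniformly contracting, so $f$ is Anosov. An area-preserving Anosov diffeomorphism of the two-torus is conjugate to a hyperbolic automorphism [19]. However, $f$ acts on homology by $\begin{pmatrix}1&1\\0&1\end{pmatrix}$.

Hence $k=0$ for every $\alpha$. However strong the kick, no nonempty secret is robustly protected.

## VIII. Conclusion

We characterized robust pre-opacity for $C^1$ systems with finitely many input values, invertible Jacobians and a chain transitive attractor. The only robust sources of long-term unpredictability in this class are future inputs and dominated uniform expansion. One finite abstraction certifies the property for all precisions, and the horizon is bounded, logarithmic or infinite.

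Our negative results concern arbitrarily small time-varying perturbations, and they do not assert that the unperturbed system fails to be pre-opaque. We also give no bound on the size of a certificate. Time-invariant perturbations, continuous input sets and attractors with several recurrent components remain to be treated.
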